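# Escaping Saddle Points with Unknown Per-Layer Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic regularization treats all variables alike, although the layers of a model can have very different scales. Reddi et al. addressed this with a heuristic diagonal scaling of the cubic term. We ask what that scaling should be and whether it can be learned. We show that it suffices to measure the smoothness of each block of variables on its own. Mixed third derivatives can be arbitrarily larger, but they need only affect the complexity through additive logarithmic terms. For $K$ blocks, we give a deterministic method that learns the block constants and finds an $(\epsilon,\gamma)$-second-order critical point, in the resulting weighted norm, with $O(\epsilon^{-3/2}+\gamma^{-3})+\tilde O(K)$ oracle calls. A Euclidean variant has leading term $O(K^{3/4}\epsilon^{-3/2}+K^3\gamma^{-3})$. Among deterministic methods, both leading terms are optimal and the additive term is optimal up to logarithms.

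## 1 Introduction

Consider the nonconvex problem
$$\min_{x\in\mathbb R^d} f(x),\qquad x=(x_{(1)},\dots,x_{(K)}),\tag{1}$$
whose variables are split into $K$ known blocks. The blocks may be the layers of a network or single coordinates. Let $\Delta=f(x^0)-\inf f$, where $x^0$ is the starting point.

When the Hessian is $M$-Lipschitz, cubic regularization [2] reaches $\|\nabla f\|_2\le\epsilon$ and $\nabla^2f\succeq-\gamma I$ in $O(\Delta(M^{1/2}\epsilon^{-3/2}+M^2\gamma^{-3}))$ iterations. The roughest block thus sets the regularization for all the others. For their experiments on deep networks, Reddi et al. [1, Appendix F] replace the regularizer by $\frac16\|Wv\|_2^3$, where the diagonal matrix $W$ is computed from a moving average of powers of the gradient. They do not analyze this rule.

If the Hessian is 1-Lipschitz in the norm $\|Wv\|_2$ and $W$ is known, a change of variables gives
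$$\|W^{-1}\nabla f(x)\|_2\le\epsilon,\qquad \nabla^2f(x)\succeq-\gamma W^2\tag{2}$$
in $O(\Delta(\epsilon^{-3/2}+\gamma^{-3}))$ iterations. There are two obstacles to obtaining (2) without knowing $W$. (i) There need not be a smallest valid $W$: the derivative $\partial_1\partial_2\partial_3f$ constrains only the product $W_{11}W_{22}W_{33}$. (ii) A rejected step moves all the blocks, so it does not show which entry of $W$ is too small.

We overcome both by replacing Lipschitz continuity of the Hessian with four inequalities that every cubic polynomial satisfies. These inequalities follow from smoothness within each block, and a violation of one can be traced to a single block.

**Main Contributions:** We prove that the four inequalities hold, with an absolute constant, in a canonical seminorm lying below every norm in which the Hessian is 1-Lipschitz. We show that they suffice for the rate of cubic regularization, with no multiplicative logarithm (Theorem 1). We then learn the block constants at an additive cost (Theorems 2 and 3). Finally, we prove matching lower bounds, and an exponential separation from deterministic methods that are not told the blocks (Theorem 4).

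**Related Work.** Adaptive cubic regularization [3] and its recent parameter-free form [4] tune the strength of a Euclidean regularizer. Gratton and Toint [5] allow any given norm in which the Hessian is Lipschitz. Cristofari [6] analyzes cubic steps on one block at a time using block Lipschitz constants. His rate is $O(\epsilon^{-3/2})$ for the gradient of a selected block and $O(\epsilon^{-2})$ for the full gradient. Blockwise cubic regularization has also been explored as an alternative to Adam [7]. The closest result on learning a scaling is that of Kunstner et al. [8], who compete with the best diagonal preconditioner up to a factor $\sqrt{2d}$ on strongly convex problems. Their search relies on convexity. We know of no earlier $O(\epsilon^{-3/2}+\gamma^{-3})$ guarantee for the full gradient and Hessian whose leading term involves only block constants, even when these are known.

The analytic background is classical. Bounded pure third derivatives give a Hessian in the Zygmund class, by a theorem of Bernstein type [9], but do not bound the mixed third derivatives [10]. Our weighted norm also appears in Konovalov's inequalities for functions of two variables [11]. We need a dimension-free, constructive form of the Zygmund estimate, and prove it using the ideas behind the Marchaud and Landau–Kolmogorov inequalities.

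Two-sided steps that cancel the cubic term are used in [12, 13] under third-order smoothness, and [14] exploits the link between third derivatives and convexity. Turning a failed progress bound into a certificate follows [12]. Our lower bounds adapt the constructions of [15–18].

## 2 Background & Problem Setup

We assume that $f$ is bounded below and that $H=\nabla^2f$ is $M$-Lipschitz in the Euclidean norm, for some unknown $M$. One oracle call returns $f(x)$, $\nabla f(x)$ and $H(x)$. For a symmetric matrix $E$, write $E[u,v]=u^\top Ev$ and $E[u]=E[u,u]$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. All constants hidden by $O$ and $\Omega$ are absolute.

**Definition 1.** A point $x$ is *$(\epsilon,\gamma)$-critical* in a norm $\|\cdot\|$ if $\|\nabla f(x)\|_*\le\epsilon$ and $H(x)[v]\ge-\gamma\|v\|^2$ for all $v$.

A point that is critical in one norm is critical in every larger norm.

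**Definition 2.** The *Hessian constant* of a norm is the least $\Lambda$ such that
$$|(H(x)-H(y))[u,v]|\le\Lambda\|x-y\|\|u\|\|v\|\quad\text{for all }x,y,u,v.$$
The norm is *admissible* if $\Lambda\le1$.

The *block constant* $M_i\le M$ is the least number such that $\|H_{ii}(x)-H_{ii}(y)\|_2\le M_i\|x-y\|_2$ whenever $x$ and $y$ differ only in block $i$. Here $H_{ii}$ is the $i$th diagonal block. For positive weights $w$, put
$$\|v\|_{1,w}=\sum_iw_i\|v_{(i)}\|_2,\qquad \|v\|_{2,w}=\Big(\sum_iw_i^2\|v_{(i)}\|_2^2\Big)^{1/2}.$$
If either norm is admissible, then $w_i^3\ge M_i$ for every $i$. The converse fails by an arbitrarily large factor, as the following standard kind of example shows (Appendix D).

**Proposition 1.** For every $n$ there is a smooth function on $\mathbb R^2$ with $\sup|f|=O(1)$ and $M_1,M_2=O(1)$, for which $M=\Theta(n)$ and every admissible norm satisfies $\|e_1\|^2\|e_2\|\ge2n$.

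For a vector $a$, let $N(a)^3$ be the least common Lipschitz constant of the functions $t\mapsto H(x+ta)[a]$, $x\in\mathbb R^d$. Then $N(\lambda a)=|\lambda|N(a)$. The *envelope* of $f$ is the seminorm
$$\|v\|_f=\inf\Big\{\sum_jN(a_j):\ v=\sum_ja_j\Big\},$$
where the sums are finite. It lies below every admissible norm, and
$$\|v\|_f\le\sum_iM_i^{1/3}\|v_{(i)}\|_2.\tag{3}$$

## 3 Generic Framework

Let $R(x,v)=f(x+v)-f(x)-\langle\nabla f(x),v\rangle-\frac12H(x)[v]$. Our framework uses the following properties of a norm, for all $x,v,u$.

- **P.1** $\;|R(x,v)+R(x,-v)|\le\|v\|^3$.
- **P.2** $\;|R(x,2v)-8R(x,v)|\le\|v\|^3$.
- **P.3** $\;|(H(x+v)-2H(x)+H(x-v))[u]|\le\|v\|\|u\|^2$.
- **P.4** $\;|\langle\nabla f(x+v)-\nabla f(x),u\rangle-\frac12(H(x)+H(x+v))[v,u]|\le\|v\|^2\|u\|$.

Each left side vanishes when $f$ is a cubic polynomial. A *violation* is a choice of arguments for which one of the inequalities is false. It can be checked with $O(1)$ oracle calls.

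**Lemma 1.** P.1–P.4 hold for every norm with $\|\cdot\|\ge24\|\cdot\|_f$.

The proof is in Appendix A. By Proposition 1, such a norm can be far from admissible, so the usual analysis of cubic regularization does not apply to it.

Algorithm 1 takes Newton-like steps under a geometrically shrinking bound on their length. If these steps do not settle, the Hessian must have changed quickly along the last one. Property P.3 makes this change persist over many scales. Extending the step in one of its two directions therefore exposes strong negative curvature, and the resulting decrease pays for the steps already taken.

> **Algorithm 1: Stage$(x,\|\cdot\|,s)$**
>
> The steps are written for $s=1$. In general, apply them to $z\mapsto f(sz)/s^3$ from $x/s$, and scale the result back.
>
> Put $x_0=x$, $\alpha_k=1-2^{-k-1}$ and $\rho_k=4^{-k-5}$. Write $g_k=\nabla f(x_k)$ and $H_k=H(x_k)$. For $k=0,1,\dots$:
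>
> 1. If $k\ge1$ and $f(x_{k-1}-v_{k-1})\le f(x_0)-k$, return $x_{k-1}-v_{k-1}$ as a **descent** point.
> 2. If $H_k[u]<-\alpha_k$ for some $u$ with $\|u\|=1$, exit the loop with $u$.
> 3. If $\|g_k\|_*\le1$, return $x_k$ as **critical**.
> 4. Let $v_k$ minimize $\langle g_k,v\rangle+\frac12H_k[v]+\frac12\|v\|^2+\alpha_k\|v\|$. Put $G=-\langle g_k,v_k\rangle$.
> 5. If $G>\rho_k$, exit the loop with $u=(\rho_k/G)v_k$.
> 6. Set $x_{k+1}=x_k+v_k$.
>
> On exit, let $y$ be the best of the following trial points.
>
> - If $k=0$, use $x_0\pm u/4$, $\;x_0+u/2$ and $x_0-u$.
> - If $k\ge1$, put $v=v_{k-1}$, $\tau=4^{k+4}$ and $\beta=2^{k+5}$. Use $x_{k-1}\pm\tau v$ and $x_{k-1}\pm\tau v\pm\beta z/\|z\|$, for all signs and all nonzero $z\in\{u,u+v,u-v\}$.
>
> If $f(y)\le f(x_0)-2^{-14}(k+1)$, return $y$ as a **descent** point. Otherwise report **failure**.

### Convergence Analysis

**Lemma 2.** Take any norm, with Hessian constant $\Lambda$. Algorithm 1 stops at some $k=O(\log(2+\Lambda))$, after $O(k+1)$ calls, with one of three outcomes:

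1. an $(s^2,s)$-critical point;
2. a point $y$ with $f(y)\le f(x)-2^{-14}(k+1)s^3$;
3. failure, after which $O(k+1)$ further calls produce a violation of P.1–P.4.

The proof is in Appendix B.

**Theorem 1.** Given a norm $\|\cdot\|\ge\|\cdot\|_f$, with unknown Hessian constant $\Lambda$, one can find an $(\epsilon,\gamma)$-critical point in this norm with
$$O\big(\Delta(\epsilon^{-3/2}+\gamma^{-3})+\log(2+\Lambda)\big)$$
oracle calls.

*Proof.* Repeat Algorithm 1 with the norm $24\|\cdot\|$ and $s=\min\{(\epsilon/24)^{1/2},\gamma/24^2\}$. By Lemma 1 it never fails. The descent stages lower $f$ by $\Omega(s^3)$ per call, so they use $O(\Delta/s^3)$ calls in total. The last stage uses $O(\log(2+\Lambda))$. ∎

For example, take the infimal convolution of finitely many admissible norms. Theorem 1 finds one point that is critical in all of them, with a leading cost independent of their number.

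We also obtain a statement about ordinary Euclidean criticality. Let $\bar M>0$ be a known upper bound on $(\sum_iM_i^{2/3})^{3/2}$. By (3) and Cauchy–Schwarz, Theorem 1 applies to $\bar M^{1/3}\|\cdot\|_2$.

**Corollary 1.** A point with $\|\nabla f\|_2\le\epsilon$ and $\nabla^2f\succeq-\gamma I$ can be found with
$$O\big(\Delta(\bar M^{1/2}\epsilon^{-3/2}+\bar M^2\gamma^{-3})+\log(2+M/\bar M)\big)$$
calls.

For the function in Proposition 1, this replaces the usual bound $O(\sqrt n\,\epsilon^{-3/2}+n^2\gamma^{-3})$ by $O(\epsilon^{-3/2}+\gamma^{-3}+\log(2+n))$.

## 4 Concrete Instantiations

Suppose now that the block constants are unknown. The next lemma, proved in Appendix A, identifies a weight that must be increased.

**Lemma 3.** Suppose $\|\cdot\|\ge24\|\cdot\|_{1,w}$. Given a violation of P.1–P.4 for $\|\cdot\|$, one can find an index $i$ with $w_i^3<M_i$ using
$$O\big(\log(2K)\log(2+M/\min_jw_j^3)\big)$$
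calls.

> **Algorithm 2: Block backtracking**
>
> **Input:** $x^0$, an initial guess $M_0>0$, a scale $s$, and norms $\|\cdot\|_{(w)}\ge24\|\cdot\|_{1,w}$.
>
> Set $x=x^0$ and $w_i=M_0^{1/3}$ for all $i$. Repeatedly run Stage$(x,\|\cdot\|_{(w)},s)$.
>
> - If it returns a critical point, output that point.
> - If it returns a descent point, replace $x$ by that point.
> - If it fails, find $i$ by Lemmas 2 and 3, and double $w_i$.

Throughout this section,
$$m_i=\max\{M_i,M_0\}^{1/3},\qquad \ell=\log(2+M/M_0).$$
A very small guess $M_0$ increases the cost only through $\ell$.

### 4.1 Sum of block norms

**Theorem 2.** Run Algorithm 2 with $\|\cdot\|_{(w)}=24\|\cdot\|_{1,w}$ and $s=\min\{(\epsilon/48)^{1/2},\gamma/48^2\}$. It returns an $(\epsilon,\gamma)$-critical point in $\|\cdot\|_{1,m}$ after
$$O\big(\Delta(\epsilon^{-3/2}+\gamma^{-3})+K\ell^2\log(2K)\big)$$
calls.

*Proof.* A weight is doubled only when $w_i^3<M_i$. Hence $w_i\le2m_i$ throughout, and there are $O(K\ell)$ failures. Every norm used has Hessian constant at most $M/M_0$. A failure therefore costs $O(\ell\log(2K))$ calls, and the last stage costs $O(\ell)$. The descent stages cost $O(\Delta/s^3)$ in total. The output is $(s^2,s)$-critical in a norm that is at most $48\|\cdot\|_{1,m}$, which gives the stated tolerances. ∎

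In particular, each block of the gradient satisfies $\|\nabla_{(i)}f\|_2\le\epsilon m_i$. The output is critical in every admissible norm $\|\cdot\|_{1,w}$ with $w_i^3\ge M_0$. For this family of regularizers, not knowing the scaling costs only a constant factor and the additive term.

### 4.2 Diagonal scaling

**Theorem 3.** Run Algorithm 2 with $\|\cdot\|_{(w)}=24\sqrt K\|\cdot\|_{2,w}$ and $s=\min\{(\epsilon/(48\sqrt K))^{1/2},\gamma/(48^2K)\}$. It returns an $(\epsilon,\gamma)$-critical point in $\|\cdot\|_{2,m}$ after
$$O\big(\Delta(K^{3/4}\epsilon^{-3/2}+K^3\gamma^{-3})+K\ell^2\log(2K)\big)$$
calls.

The proof is the same, because $\|\cdot\|_{1,w}\le\sqrt K\|\cdot\|_{2,w}$ and the final norm is at most $48\sqrt K\|\cdot\|_{2,m}$. Since admissible weights satisfy $w_i^3\ge M_i$, we obtain a guarantee for the regularizers of [1].

**Corollary 2.** The output in Theorem 3 satisfies (2) simultaneously for all diagonal matrices $W\succeq M_0^{1/3}I$ that are constant on blocks and make $\|Wv\|_2$ admissible. Taking $K=d$ covers per-parameter scalings.

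### 4.3 Practical Considerations

Our bounds count exact oracle calls, and the constants are large. In Theorem 3, line 2 of Algorithm 1 is an eigenvalue computation and line 4 is a convex problem. For the general norms of Theorems 1 and 2, we make no claim about the cost of these subproblems.

Lemma 1 also applies when only Hessian-vector products and function values are used. Suppose $\|v\|_2=1$ and $H(x)[v]\le-\gamma/2$, and let $t=\gamma/(4\cdot24^3\bar M)$. By P.1, the better of $x\pm tv$ lowers $f$ by at least $\gamma t^2/8=\Omega(\gamma^3/\bar M^2)$. With this two-sided step, the HessianDescent subroutine of [1] keeps its guarantee up to a constant, with $\bar M$ in place of $M$.

## 5 Lower Bounds

Here $x^0=0$, and an algorithm's output counts as its last query.

**Theorem 4.** The following hold for every deterministic second-order algorithm.

**(a)** On functions with gap at most $\Delta$, $M_i\le1$, $M\le K^{3/2}$ and sufficiently large blocks, finding an $(\epsilon,\gamma)$-critical point in $\|\cdot\|_{1,\mathbf 1}$ takes $\Omega(\Delta(\epsilon^{-3/2}+\gamma^{-3}))$ queries in the worst case. In $\|\cdot\|_2$ it takes $\Omega(\Delta(K^{3/4}\epsilon^{-3/2}+K^3\gamma^{-3}))$.

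**(b)** For $K\ge2$, there are a function on $\mathbb R^K$ with $\Delta=O(1)$ and $M=K^{O(1)}$, and a coordinate $i$ with $M_i\le1$, such that $\partial_if=1$ at the first $K-1$ queries.

**(c)** For $T\ge2$, there are a function on $\mathbb R^{2T}$ with $\Delta=O(1)$ and $M=O(T^{9/2})$, and a unit vector $e$ with $N(e)\le1$, such that $\langle\nabla f,e\rangle=1$ at the first $T$ queries.

The proof is in Appendix C. With $M_0=1$, part (a) matches the leading terms of Theorems 2 and 3. Part (b) matches their additive term up to logarithms.

Part (c) shows why the blocks must be known. Given the blocks $\operatorname{span}(e)$ and $e^\perp$, Algorithm 2 reaches $|\langle\nabla f,e\rangle|\le1/2$ in $O(\log^2T)$ calls. Without them, every deterministic method needs more than $T$ calls in the worst case. This includes cubic regularization with any deterministic rule for its scalar coefficient.

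## 6 Discussion

A per-layer scaling can be based on the cube roots of the layers' own Hessian constants. These do not bound the joint constant, but they control the error once the cubic term is cancelled. That is enough both for the optimal rate and for deciding which weight to increase.

The powers of $K$ are optimal for the target in Theorem 3. We have not shown that they are necessary for the weaker target in Corollary 2. Our analysis also does not cover mini-batch oracles or the moving-average rule of [1].

# Appendix

## A Proof of Lemmas 1 and 3

Let $\mathcal A\subset\mathbb R^d$ be compact, symmetric and spanning. Let $|\cdot|$ be the norm with unit ball $\operatorname{conv}\mathcal A$, and let $\Lambda<\infty$ be its Hessian constant. Write $D_vf(x)=f(x+v)-f(x)$, and let $\Pi_j$ be the expression inside the absolute value in P.$j$. We use six types of test.

| Type | Score | Threshold |
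|---|---|---|
| $A$ | $6\lvert\phi[t_0,t_1,t_2,t_3]\rvert$, with $\phi(t)=f(x+ta)$ and $a\in\mathcal A$ | $1$ |
| $B$ | $\lvert D_v^4f(x)\rvert/\lvert v\rvert^3$ | $2400$ |
| $P_1$ | $\lvert\Pi_1(x,v)\rvert/\lvert v\rvert^3$ | $650$ |
| $P_2$ | $\lvert\Pi_2(x,v)\rvert/\lvert v\rvert^3$ | $24^3$ |
| $P_3$ | $\lvert\Pi_3(x,v,u)\rvert/(\lvert v\rvert\lvert u\rvert^2)$ | $24^3$ |
| $P_4$ | $\lvert\Pi_4(x,v,u)\rvert/(\lvert v\rvert^2\lvert u\rvert)$ | $24^3$ |

Here $\phi[t_0,\dots,t_3]$ is a divided difference at distinct nodes. It is an average of $\phi'''/6$, so an $A$ test has score at most $N(a)^3$. By Taylor's theorem, every score is at most $3\Lambda$.

We show that each test not of type $A$ has $O(1)$ explicit *children* such that
$$\begin{aligned}
B&\le0.74B'+534A', & P_1&\le\tfrac12P_1'+\tfrac18B', & P_2&\le\tfrac14P_2'+\tfrac12P_1'+\tfrac58B',\\
P_3&\le20P_1', & P_4&\le\tfrac12P_4'+\tfrac14P_3'.
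\end{aligned}\tag{4}$$
The left side is the score of the test. A primed letter is the largest score among its children of that type. Terms with a zero direction vanish and are omitted.

**Type $B$.** Put $h=D_v^4f$ and $r=|v|$. We have $D_{2v}^4f(x)=\sum_{j=0}^4\binom4jh(x+jv)$ and $\sum_jj\binom4j=32$. Hence, for some $y\in\{x,x+v,x+2v,x+3v\}$,
$$|h(x)|\le\tfrac1{16}|D_{2v}^4f(x)|+2|h(y+v)-h(y)|.\tag{5}$$
Write $v=\sum_jt_ja_j$ with $a_j\in\mathcal A$, $t_j>0$ and $\sum_jt_j=r$. This gives a polygonal path from $y$ to $y+v$. One of its segments, from $z$ to $z+ta$, satisfies
$$|h(y+v)-h(y)|/r\le|h(z+ta)-h(z)|/t.\tag{6}$$

Interpolate $\psi(\theta)=h(z+\theta a)$ at $0$ and $\pm10r$. This gives
$$\psi(t)=\psi(0)+bt+ct^2+\psi[-10r,0,10r,t]\;t(t^2-100r^2).$$
The three interpolated values are $B$ tests, so $|b|\le B'r^2/10$ and $|c|\le B'r/50$. The divided difference combines five $A$ tests with coefficients of total absolute value 16, so its absolute value is at most $16A'/6$. Since $t\le r$,
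$$|\psi(t)-\psi(0)|/t\le(0.12B'+\tfrac{800}3A')r^2.$$
The term $D_{2v}^4f(x)$ is one more $B$ child and has absolute value at most $8B'r^3$. Substituting into (5) and (6) proves the first inequality of (4).

**Types $P_1$–$P_4$.** Direct expansion gives
$$\begin{aligned}
\Pi_1(x,2v)&=4\Pi_1(x,v)+D_v^4f(x-2v),\\
\Pi_2(x,2v)&=2\Pi_2(x,v)-4\Pi_1(x,v)+D_v^4f(x)+4D_v^4f(x-v),\\
\Pi_3(x,v,u)&=\Pi_1(x,u+v)+\Pi_1(x,u-v)-2\Pi_1(x,v)-\Pi_1(x+v,u)-\Pi_1(x-v,u),\\
\Pi_4(x,2v,u)&=\Pi_4(x,v,u)+\Pi_4(x+v,v,u)-\tfrac18\big(\Pi_3(x+v,v,u+v)-\Pi_3(x+v,v,u-v)\big).
\end{aligned}$$
The scores $P_3$ and $P_4$ do not change when $u$ is rescaled. We may thus take $|u|=|v|$, so that $|u\pm v|\le2|v|$. Dividing the four identities by $8|v|^3$, $8|v|^3$, $|v|^3$ and $4|v|^3$, respectively, proves the rest of (4).

**The search.** Define the *ratio* of a test as its score divided by its threshold. Inserting the thresholds into (4) shows that a test's ratio is at most $0.97$ times the largest ratio of its children.

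Start from a test with ratio above 1 and repeatedly move to the child with the largest ratio. The ratio grows geometrically and cannot exceed $3\Lambda$. Within $O(\log(2+\Lambda))$ moves we therefore reach an $A$ test with score above 1. Its direction $a\in\mathcal A$ satisfies $N(a)>1$.

**Proof of Lemma 3.** Let $\mathcal A$ consist of the vectors supported in one block $i$ and of Euclidean length $1/w_i$. Then $|\cdot|=\|\cdot\|_{1,w}$ and $\Lambda\le M/\min_jw_j^3$. A violation has score above $24^3$, so the search applies. It returns $a$ in some block $i$ with $1<N(a)^3\le M_i/w_i^3$.

For the path in (6), use the at most $K$ block components of $v$. When a path is split in two, one part has at least as large an absolute change of $h$ per unit length as the whole. Bisection therefore finds the required segment, and each move costs $O(\log(2K))$ calls. ∎

**Proof of Lemma 1.** Suppose there is a violation with vectors $v$ and, if present, $u$. Choose decompositions of these vectors that nearly attain their envelope values. Let $\mathcal A$ contain $\pm a_j/(N(a_j)+\eta)$ for every summand $a_j$, together with small multiples of the signed coordinate vectors, so that $N\le1$ on $\mathcal A$.

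By choosing the decompositions and then $\eta>0$, we can make $|v|$ and $|u|$ exceed $\|v\|/24$ and $\|u\|/24$ by as little as we wish. The violation is strict, so its score then exceeds $24^3$. The search returns $a\in\mathcal A$ with $N(a)>1$, a contradiction. ∎

## B Proof of Lemma 2

The rescaling in Algorithm 1 preserves $\Lambda$ and maps violations to violations. We may therefore take $s=1$.

**The subproblem.** When line 4 is reached,
$$Q(v):=H_k[v]+\|v\|^2\ge(1-\alpha_k)\|v\|^2,$$
so a minimizer exists. Optimality along the ray through $v_k$, and then in all directions, gives
$$G=Q(v_k)+\alpha_k\|v_k\|,\qquad\|g_k+H_kv_k\|_*\le\alpha_k+\|v_k\|.\tag{7}$$
If line 6 is reached, it follows that
$$\|v_k\|\le2\rho_k,\qquad H_k[v_k]\le\rho_k.\tag{8}$$
If the loop exits at line 5, then
$$\langle g_k,u\rangle=-\rho_k,\qquad\alpha_k\|u\|\le\rho_k,\qquad H_k[u]\le\rho_k.\tag{9}$$

**Termination.** For $k\ge1$, Taylor's theorem with (7) and (8) gives
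$$\|g_k\|_*\le1-2^{-k}+2\rho_{k-1}+2\Lambda\rho_{k-1}^2.$$
This is at most 1 once $8^k\ge\Lambda$. The algorithm thus stops at some $k=O(\log(2+\Lambda))$, using $O(k+1)$ calls. The returned critical and descent points have the stated properties by construction.

It remains to handle failure. We show that a trial point succeeds whenever $O(k+1)$ specific instances of P.1–P.4 hold. These instances are determined by the data of the stage. After a failure, checking them produces a violation.

**Case I: exit with $k=0$.** If the exit is at line 2, P.1 gives
$$f(x_0+u/4)+f(x_0-u/4)-2f(x_0)\le-\tfrac1{32}+\tfrac1{64}.$$
One trial point lowers $f$ by at least $2^{-7}$.

If the exit is at line 5, put $p=u/2$, so $\|p\|\le\rho_0$. By P.1, P.2 and (9),
$$\begin{aligned}
8f(x_0+p)+f(x_0-2p)-9f(x_0)&=6\langle g_0,p\rangle+6H_0[p]+\Pi_1(x_0,2p)-\Pi_2(x_0,p)\\
&\le-3\rho_0+\tfrac32\rho_0+9\rho_0^3\le-\rho_0.
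\end{aligned}$$
One trial point lowers $f$ by at least $\rho_0/9\ge2^{-14}$.

**Case II: exit with $k\ge1$.** Abbreviate
$$x=x_{k-1},\quad v=v_{k-1},\quad H=H_{k-1},\quad E=H_k-H_{k-1},\quad\rho=\rho_{k-1},\quad\delta=2^{-k-1}.$$
Then $\alpha_k-\alpha_{k-1}=\delta$, $\rho=\delta^2/64$, $\tau=1/\rho$ and $\beta=\tau\delta/4$.

*Step 1: the objective has not risen much.* Let $h_j=f(x_j)-f(x_0)$. Line 1 did not return at any $j\le k$. So P.1 at $(x_{j-1},v_{j-1})$, together with (8), gives $h_j\le2h_{j-1}+j+1$. By induction $h_j\le4^j$, and hence
$$f(x)\le f(x_0)+4^{k-1}.\tag{10}$$

*Step 2: the Hessian has changed.* We find a trial direction $\hat z=z/\|z\|$ with
$$e:=|E[\hat z]|\ge\delta,\qquad H[\hat z]\le7e/\delta.\tag{11}$$

For an exit at line 2, take $z=u$. Since $H[u]\ge-\alpha_{k-1}$ and $H_k[u]<-\alpha_k$, we have $E[u]<-\delta$ and $H[u]\le e$.

For an exit at line 5, apply P.4 at $(x,v,u)$. Using (7), (9) and $\|v\|+\|v\|^2\le\delta/2$, we get
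$$\tfrac12E[v,u]\le-\rho_k+(\alpha_{k-1}+\|v\|+\|v\|^2)\|u\|\le-\rho_k+\Big(\alpha_k-\frac\delta2\Big)\frac{\rho_k}{\alpha_k}\le-\frac{\delta\rho}8.$$
Choose $z\in\{u,u+v,u-v\}$ to maximize $e_0=|E[z]|$. By polarization, $e_0\ge2|E[v,u]|\ge\delta\rho/2$. All three candidates have norm at most $3\rho$, so $e\ge\delta/(18\rho)\ge\delta$.

Next, $H[u]\le\rho/4+e_0$. Line 2 did not exit at $k-1$, so $H[p]\ge-\|p\|^2$ for all $p$. Therefore
$$H[u\pm v]=2H[u]+2H[v]-H[u\mp v]\le\tfrac52\rho+2e_0+9\rho^2.$$
In each case $H[z]\le3\rho+2e_0\le7e_0/\delta$. This proves (11).

*Step 3: the change persists.* Let $q(t)=\nabla^2f(x+tv)[\hat z]-H[\hat z]$, so that $q(0)=0$ and $|q(1)|=e$. Choose $\sigma\in\{\pm1\}$ with $\sigma q(1)=-e$. By P.3 at $(x,v,\hat z)$, we have $q(\sigma)\le-e+2\rho$. By P.3 at $(x+tv,tv,\hat z)$,
$$\frac{q(2t)}{2|t|}\le\frac{q(t)}{|t|}+\rho.$$
Apply this for $t=\sigma2^j$ with $0\le j<2k+8$. Since $(2k+10)\rho\le\delta/4\le e/4$, we obtain $q(\sigma\tau)\le-3\tau e/4$. At the point $b=x+\sigma\tau v$, (11) and $7/\delta\le\tau/4$ now give
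$$\nabla^2f(b)[\hat z]\le-\tau e/2\le-2\beta.$$

*Step 4: descent.* By P.1 at $(b,\beta\hat z)$ and at $(x,\tau v)$,
$$f(b+\beta\hat z)+f(b-\beta\hat z)\le2f(b)-\beta^3,\qquad f(b)+f(x-\sigma\tau v)\le2f(x)+\tau+8.$$
Since $\tau=\beta^2/4$ and $\beta\ge64$,
$$\tfrac14f(b+\beta\hat z)+\tfrac14f(b-\beta\hat z)+\tfrac12f(x-\sigma\tau v)\le f(x)-\frac{\beta^3}4+\frac\tau2+4\le f(x)-2^{3k+12}.$$
All three points on the left are trial points. By (10), one of them has value at most $f(x_0)-(k+1)$. ∎

## C Proof of Theorem 4

**Part (a).** First take $K=1$. We use [15, Theorem 1, $p=2$]: for every deterministic algorithm and all $\Delta,\epsilon>0$, there is a function $F$ with 1-Lipschitz Hessian and $F(0)-\inf F\le\Delta$ on which reaching $\|\nabla F\|_2\le\epsilon$ takes $\Omega(\Delta\epsilon^{-3/2})$ queries.

For the curvature term, we use a chain in the manner of [16]. Let $\phi\ge0$ be smooth and compactly supported, with $\phi(t)=t^2$ on $[-1,1]$. Let $\Psi$ be smooth, even, nondecreasing in $|t|$ and eventually constant. Require that $\Psi$ vanish on $[-\frac12,\frac12]$, be convex on $[-1,1]$, and satisfy $\Psi(1)=1$. Put
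$$F_T(z)=-\sum_{j=1}^T\Psi(z_{j-1})\phi(z_j),\qquad z_0=1.$$
Each coordinate occurs in at most two terms. So for an absolute constant $C$, the Hessian is $C$-Lipschitz and the gap is at most $CT$. If $z_T=0$, the first $j\ge1$ with $|z_j|\le1$ satisfies $\partial_j^2F_T(z)\le-2$.

Set $F(x)=(\lambda^3/C)F_T(U^\top x/\lambda)$ with $\lambda=C\gamma$. After query $t$, choose column $t$ of $U$ to be a unit vector orthogonal to the earlier columns and to the first $t$ queries. Near query $t$, the terms with $j>t$ vanish, so the answers are consistent. Each of the first $T$ queries has a Hessian eigenvalue at most $-2\gamma$. The Hessian of $F$ is 1-Lipschitz, and its gap is at most $C^3\gamma^3T$. This gives $\Omega(\Delta\gamma^{-3})$.

For general $K$, let $f(x)=F(x_{(1)}+\dots+x_{(K)})$. Then $M_i\le1$ and $M\le K^{3/2}$, and a call to $f$ is simulated by one call to $F$. Testing Definition 1 on $(p,0,\dots,0)$ shows that criticality in $\|\cdot\|_{1,\mathbf1}$ yields an $(\epsilon,\gamma)$-critical point of $F$. Testing it on $(p,\dots,p)$ shows that Euclidean criticality yields an $(\epsilon/\sqrt K,\gamma/K)$-critical point of $F$. Both bounds follow.

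**A construction for (b) and (c).** We smooth a maximum of affine functions, as in [17, 18]. Let $\xi_1,\dots,\xi_T$ be independent, with a fixed smooth density supported in $[-1,1]$, and put
$$\psi(z)=\mathbb E\max_{t\le T}\Big(z_t-\frac t{2T}+\frac{\xi_t}{8T}\Big).$$
Then $\psi$ is 1-Lipschitz and $\psi(z+\theta\mathbf1)=\psi(z)+\theta$. Differentiating the density, and using $\|u\|_1\le\sqrt T\|u\|_2$, bounds its second and third derivatives by $O(T^{3/2})$ and $O(T^3)$.

Fix a smooth nondecreasing $\Phi$ that equals the identity on $[-1,\infty)$, is constant near $-\infty$, and has $|\Phi'''|\le1$. For a matrix $A$ with rows $a_t$, let $f(x)=\Phi(\psi(Ax))$. Then $\Delta=O(1)$ and $M=O(T^3\|A\|_2^3)$.

We will choose $a_t$ after query $x_t$, so that in the end
$$\langle a_t,x_t\rangle\ge0,\qquad\langle a_{t'},x_t\rangle\le\langle a_t,x_t\rangle\ \ (t'>t),\qquad\langle a_t,e\rangle=1\tag{12}$$
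for all $t$ and some unit vector $e$.

Consecutive offsets differ by $1/(2T)$, while two noise terms differ by at most $1/(4T)$. By (12), later rows therefore do not affect $f$ near $x_t$, and the answers are consistent. Also $\psi(Ax_t)>-1$ and $f(x+\theta e)=\Phi(\psi(Ax)+\theta)$. Hence $N(e)\le1$ and $\langle\nabla f(x_t),e\rangle=1$ for all $t\le T$.

**Part (b).** Let $T=K-1$ and $I_0=\{1,\dots,K\}$. Choose $j_t\in I_{t-1}$ to maximize $|(x_t)_j|$. Call the maximum $\mu_t$, and let $\sigma_t\in\{\pm1\}$ be the sign of that coordinate. Put
$$I_t=I_{t-1}\setminus\{j_t\},\qquad\lambda_t=2K(K-t),\qquad a_t=\mathbf1_{I_t}+\lambda_t\sigma_te_{j_t}.$$
Then $\langle a_t,x_t\rangle\ge(\lambda_t-K)\mu_t\ge0$. For $t'>t$, the vector $a_{t'}$ is supported in $I_t$ and has $\ell_1$ norm at most $\lambda_t-K$. So (12) holds with $e=e_i$, where $I_T=\{i\}$. Finally, $M_i=N(e_i)^3\le1$ and $\|A\|_2=K^{O(1)}$.

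**Part (c).** Choose a unit vector $u_t\in\mathbb R^{2T}$ orthogonal to $u_1,\dots,u_{t-1}$ and to $x_1,\dots,x_t$. Set $a_t=\sqrt T\,u_t$ and $e=T^{-1/2}\sum_tu_t$. Then (12) holds and $\|A\|_2=\sqrt T$, so $M=O(T^{9/2})$. ∎

## D Proof of Proposition 1

Let $\chi$ be smooth, equal to 1 on the unit disc and zero outside the disc of radius 2. Put $P(x,y)=x^2y\,\chi(x,y)$ and
$$f(x,y)=\sum_{j=1}^n8^{-j}P(2^jx,2^jy).$$
Then $\sup|f|=O(1)$. Each term has third derivatives of size $O(1)$, so $M=O(n)$.

The derivatives $\partial_x^3$ and $\partial_y^3$ of term $j$ vanish outside the annulus $2^{-j}<\sqrt{x^2+y^2}<2^{1-j}$. These annuli are disjoint, so $M_1,M_2=O(1)$.

Finally, $\partial_x^2\partial_yf(0)=2n$. This gives $M\ge2n$, and $\|e_1\|^2\|e_2\|\ge2n$ for every admissible norm. ∎
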